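# On the Limiting Distribution of the Largest Submatrix of Ones in a Random Binary Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun and Nobel proved that, for fixed $p$, the size of the largest square submatrix of 1s in an $n\times n$ Bernoulli($p$) matrix is concentrated on two values. We allow $p$ to depend on $n$ arbitrarily and determine exactly when this conclusion holds. Apart from matrices with no 0s at all, the condition is $1-p\gg(\log n/n)^{2/3}$. We also find the limiting distribution whenever $n(1-p)\to\infty$. It is a rounded normal at the threshold and a normal beyond it, with an explicit scale. The limit theorem extends to submatrices of any fixed aspect ratio, and to matrices whose two dimensions grow at different polynomial rates.

## 1 Introduction

Exploratory analyses of binary data often look for large submatrices of 1s. To judge such a finding, one needs the distribution of the largest submatrix that arises by chance. For independent entries with a fixed probability $p$ of being 1, Sun and Nobel [14] showed that this distribution is supported, in the limit, on two values given by a first moment calculation.

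When 0s are rare, the largest submatrix has polynomial rather than logarithmic size, and the first moment no longer locates it. This paper determines its fluctuations in that setting. We show that the size is asymptotically the integer part of a linear function of the total number of 1s. The slope of that function decides whether two-point concentration survives.

### 1.1 Overview

Section 2 gives notation and background. Sections 3 and 4 state the results for square and non-square matrices. Section 5 contains preliminary estimates. The limit theorem is proved in Section 6, and the criterion for two-point concentration in Section 7.

## 2 Motivation and Background

Throughout, $p=p(n)\in(0,1)$, $q=1-p$ and $\lambda=-\log p$. Logarithms are natural, and "whp" means with probability tending to one. Integer random variables $X_n$ are *two-point concentrated* if $X_n\in\{r_n-1,r_n\}$ whp for some deterministic $r_n$. The letters $c$ and $C$ denote positive constants that may change from line to line.

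### 2.1 Frequent Itemset Mining

If rows are transactions and columns are items, a submatrix of 1s is a set of items common to many transactions. Transaction matrices are typically sparse. After 0 and 1 are interchanged, the regime $q\to0$ describes sets of items that are jointly absent from many transactions.

### 2.2 Bipartite Graphs

We regard rows and columns as the vertices of a bipartite graph whose *edges are the 0s*. A submatrix of 1s, or *block*, is then an independent set, and we identify it with its set of vertices. A block with $a$ rows and $b$ columns has *shape* $(a,b)$.

## 3 Largest Submatrices of 1s: Square Case

**Definition:** Let $Z_n$ be an $n\times n$ matrix of independent Bernoulli($p$) entries. Let $M(Z_n)$ be the largest $k$ for which $Z_n$ has a $k\times k$ block. Let $\xi$ be the number of 1s in $Z_n$, standardized to have mean zero and variance one.

The expected number of $k\times k$ blocks is $\binom nk^2p^{k^2}$. Let $s$ be the largest $k\ge0$ for which this is at least one.

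**Theorem 1.** *Suppose that $nq\to\infty$, and let*
$$\sigma=\frac{2\log(nq)}{n\,q^{3/2}}.$$
*There are deterministic numbers $\mu_n=(1+o(1))s+O(1)$ such that*
$$M(Z_n)=\big\lfloor \mu_n+\sigma\xi+o_P(1+\sigma)\big\rfloor .$$
*In particular, with $Y$ standard normal:*

*a. If $\sigma\to0$, then $M(Z_n)$ is two-point concentrated.*

*b. If $\sigma\to\sigma_0\in(0,\infty)$, the total variation distance between $M(Z_n)$ and $\lfloor\mu_n+\sigma_0Y\rfloor$ tends to zero.*

*c. If $\sigma\to\infty$, then $(M(Z_n)-\mu_n)/\sigma$ converges in distribution to $Y$.*

A separate argument for bounded $nq$ completes the following characterization.

**Theorem 2.** *For an arbitrary sequence $p(n)$, the variable $M(Z_n)$ is two-point concentrated if and only if*
$$\min\Big\{n^2q,\ \frac{\log^2n}{n^2q^3}\Big\}\to0 .$$

**Remark:** Outside the range of Proposition 1 below, we have no closed formula for $\mu_n$. It cannot in general be taken to be $s+O(1)$. Suppose that $1/n\ll q\ll\sqrt{\log n/n}$ and $k=s-O(1)$. Then $p^k\asymp(k/n)^2$, and
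$$P(M(Z_n)\ge k)\le\binom nkP\big(\mathrm{Bin}(n,p^k)\ge k\big)\le2\binom nk^2p^{k^2}(1-p^k)^{n-k}\le e^{C\log(nq)-cs^2/n}\to0 .$$

For fixed $p$, two-point concentration is Theorem 1 of Sun and Nobel [14], which follows the work of Bollobás and Erdős [4] and Matula [12] on cliques. First order asymptotics for blocks with prescribed proportions were given by Perkins and Wang [13] when $nq$ is a large constant, and by Dhawan *et al.* [8] when $p$ is fixed.

The closest results for varying density concern the independence number of the ordinary random graph $G(n,q)$. Bohman and Hofstad [2, 3] proved two-point concentration for $q\gg(\log n/n)^{2/3}$. An argument of Sah and Sawhney, presented in [2], identifies the fluctuating number of edges as the obstruction below that point. Chen and Guo [6] bounded the point probabilities when $q=n^{-1+\delta}$ with $0<\delta<1/3$. These results do not give a limiting distribution, and they do not cover blocks whose two sides must be balanced.

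## 4 Non-Square Matrices

Now let the matrix be $m\times n$ with $m=m(n)$. Put $\ell_1=\log(mq)$, $\ell_2=\log(nq)$ and $L=\ell_1+\ell_2$. We assume that
$$\ell_1\to\infty,\qquad \ell_2\to\infty,\qquad \ell_1\asymp\ell_2. \tag{1}$$
When $m\asymp n$, this just says that $nq\to\infty$.

**Definition:** Fix a real $\beta\ge1$ and let $a_k=\lceil\beta k\rceil$. Let $M$ be the largest $k$ for which there is an $a_k\times k$ block. Let $s$ be the largest $k\ge0$ for which the expected number of such blocks is at least one. As before, $\xi$ is the standardized number of 1s.

Constants below may depend on $\beta$ and on the constants implicit in (1). The second moment method handles $q$ that is not too small.

**Proposition 1.** *There is $\delta\in(0,1/2]$ such that, if (1) holds and $q\ge e^{-\delta L}$, then $M\in\{r-1,r\}$ whp for a deterministic $r\in\{s,s+1\}$. If $p$ and $\alpha>0$ are fixed, $m=\lceil\alpha n\rceil$, and the matrices are corners of one infinite array, this holds eventually almost surely.*

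When $\beta$ is not an integer, the increments of $a_k$ are unequal, and this affects the limit law. Define
$$w=\frac{\ell_2}{\beta\ell_1+\ell_2},\qquad k^\sharp=(1-w)k+\frac{w\,a_k}{\beta},\qquad\lfloor x\rfloor_\sharp=\max\{k\in\mathbb Z:k^\sharp\le x\}.$$
Consecutive values of $k^\sharp$ differ by between $1/\beta$ and $2$. For integer $\beta$, $\lfloor\cdot\rfloor_\sharp$ is the usual integer part.

**Theorem 3.** *Assume (1), and let $\sigma=(\ell_1+\ell_2/\beta)/\sqrt{mnq^3}$. There are deterministic numbers $\mu_n=(1+o(1))s+O(1)$ such that*
$$M=\big\lfloor\mu_n+\sigma\xi+o_P(1+\sigma)\big\rfloor_\sharp . \tag{2}$$
*Consequently $M$ is two-point concentrated if and only if $mnq^3/\log^2n\to\infty$. If $\sigma\to\infty$, then $(M-\mu_n)/\sigma$ is asymptotically standard normal.*

Theorem 1 is the case $m=n$, $\beta=1$. For comparison, Theorem 3 of [14] confines $M$ to an interval of length five when $p$ and the aspect ratios are fixed.

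The proof adds 0s one at a time. We show that $M$ decreases at regular intervals, and that the number of 0s nearly determines when it does so. Several tools come from earlier work.

- Combining a second moment with concentration is Frieze's idea [10].
- The near-or-far dichotomy for large independent sets appears in [7, 11].
- Chen and Guo [6] construct cores by pruning, and bound the number of clusters from above by adjoining vertices. Lemmas 3, 4 and 5(a) are bipartite counterparts of those arguments.
- Grouping Fourier coefficients by graph type is in the spirit of Friedgut [9], and deducing small variance from sensitivity to noise is in the spirit of Chatterjee [5].

The main additional ingredients are the exact spacing in Lemmas 6 and 7 and the conditional variance bound in Lemma 9.

## 5 Proofs of Preliminary Results

Give each cell an independent standard exponential clock. Let $G(t)$ be the graph whose edges are the cells with clock at most $t$, and let $N(t)$ be its number of edges. Our matrix corresponds to $G(\lambda)$. Condition (1) is assumed until Section 7.

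### 5.1 Proof of Proposition 1

Let $H_1(a)=\log\binom ma$ and $H_2(b)=\log\binom nb$. The expected number of $a\times b$ blocks at time $t$ is $e^{\Phi}$, where
$$\Phi=\Phi_t(a,b)=H_1(a)+H_2(b)-tab.$$
Let $t_k$ solve $\Phi_{t_k}(a_k,k)=0$, with $t_0=\infty$. Then $s$ is the largest $k$ with $t_k\ge\lambda$.

The usual bounds on binomial coefficients give $s=O(L/q)$. They also give $H_1(a)\ge caL$ and $H_2(b)\ge cbL$ for $a,b=O(L/q)$. In this range $H_i$ is increasing and, by concavity, $H_i(a)/a$ is non-increasing. Hence
$$1+c/k\le t_k/t_{k+1}\le1+C/k. \tag{3}$$

If two $a\times b$ blocks share $i=xa$ rows and $j=yb$ columns, put $z=x(1-y)+y(1-x)$. Note that $z$ is at least each of $\min(x,1-x)$, $\min(y,1-y)$ and $|x-y|$.

**Lemma 1.** *There is $c_0>0$ with the following property. Let $1\le b=O(L/q)$ and $b/2\le a\le2\beta b$. Let $U$ count the $a\times b$ blocks at time $t$, and put $H=\min\{H_1(a),H_2(b)\}$ and $\kappa=2(a+b)e^{-c_0L}$.*

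*a. If $\Phi\ge0$, then $EU^2/(EU)^2\le1+e^{-\Phi}+2e^{-H}+4(e^\kappa-1)\le4e^\kappa$.*

*b. The expected number of pairs of such blocks with $z\ge z_0$ is at most $4\exp(3|\Phi|+\kappa-Hz_0/2)$.*

**Proof of Lemma 1:** Two random $a$-sets of rows share $i$ rows with probability at most $\binom ai^2/\binom mi\le\binom ai^2e^{-xH_1}$, and similarly for columns. Also $tij=(H_1+H_2-\Phi)xy$. So the overlap $(i,j)$ contributes at most
$$\binom ai^2\binom bj^2e^{-Hz-\Phi xy}$$
to $EU^2/(EU)^2$. Let $i^*=\min(i,a-i)$ and $j^*=\min(j,b-j)$. For small $c_0$ we have $Hz/2\ge2c_0L(i^*+j^*)$, and
$$\sum_{i,j}\binom ai^2\binom bj^2e^{-2c_0L(i^*+j^*)}\le4(1+e^{-c_0L})^{2(a+b)}\le4e^\kappa .$$
This gives (b). The four terms with $i^*=j^*=0$ contribute $4$ to the last sum, and at most $1+e^{-\Phi}+2e^{-H}$ to the moment ratio. This gives (a). ■

**Proof of Proposition 1:** Take $\delta=\min(c_0,1)/2$, so that $\kappa=O(e^{-cL})$. Put
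$$\phi(k)=\Phi_\lambda(a_k,k)=(H_1(a_k)+H_2(k))(1-\lambda/t_k).$$
By (3), one of $r=s$ and $r=s+1$ satisfies $\phi(r+1)\le-cL$ and either $r=1$ or $\phi(r-1)\ge cL$. Markov's inequality, Chebyshev's inequality and Lemma 1(a) give $P(M\notin\{r-1,r\})=O(e^{-cL})$.

For fixed $p$ and $\alpha$ we have $r\asymp L$. Fix a small $c'>0$. For each $k$, apply the same moment bounds at the first $n$ with $\phi(k)\ge c'k$ and at the last $n$ with $\phi(k)\le-c'k$. The error probabilities are $O(e^{-ck})$. The Borel–Cantelli lemma and the monotonicity of $M$ in $n$ finish the proof. ■

In the range of Proposition 1 we have $\sigma\to0$, so (2) holds with $\mu_n=r^\sharp$. **For the rest of Sections 5 and 6 we assume $q<e^{-\delta L}$.**

### 5.2 Scores and Clusters

Now $\lambda\sim q$, $s\asymp L/q$ and $s\ge e^{\delta L}$. Set
$$g_1=\ell_2/\beta,\qquad g_2=\beta\ell_1,\qquad h=\frac1{\beta s^2},\qquad\Delta=\frac\lambda s.$$
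By (3), $t_s=\lambda(1+O(1/s))$. Since $m/s=e^{\ell_1+o(L)}$ and $n/s=e^{\ell_2+o(L)}$, we obtain
$$\begin{gathered}\lambda s=\ell_1+g_1+o(L),\qquad\beta\lambda s=\ell_2+g_2+o(L),\qquad\Delta/h=\beta g_1+g_2+o(L),\\ \sigma^2\sim s^2/(mnq)\asymp sLe^{-L},\qquad\sigma\Delta\sim\sqrt{q/(mn)}.\end{gathered}\tag{4}$$

Fix sufficiently small constants $\eta,\gamma>0$, and put
$$\epsilon=e^{-\gamma L},\qquad\omega=\lceil\sqrt\epsilon\,s\rceil,\qquad D=\lceil\sqrt L\,\rceil.$$
A *level* is a deterministic number $s(1+O(\epsilon))$. A time is *admissible* if it is $\lambda(1+O(\epsilon))$. Except in the definition of $M$, we now consider only blocks with at most $2\beta s$ rows and $2s$ columns.

Adding a row to a block need not increase its balanced size. We therefore work with an objective that rewards every vertex.

**Definition:** The *score* of a block $S$ of shape $(a,b)$ is
$$\psi(S)=\psi(a,b)=(1-\eta)\min\{a/\beta,b\}+\eta\max\{a/\beta,b\}.$$
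Let $\Psi(G)$ be the largest score of a block of $G$, and write $\Psi(t)=\Psi(G(t))$. A block is *high* if its score is at least $s(1-L\epsilon)$.

Adding a vertex to a block raises its score by between $\eta/\beta$ and $1$. Adding an edge to $G$ therefore lowers $\Psi$ by at most one.

**Definition:** For a set $\mathcal V$ of shapes, $T(\mathcal V)$ is the first time at which no block has its shape in $\mathcal V$. Write $T(a,b)$ when $\mathcal V$ is a single shape, and put $T_k=T(a_k,k)$ and $\tau_x=T(\{\psi\ge x\})$.

**Definition:** A graph $G$ is *good* if it has the following properties.

1. $\Psi(G)\ge s(1-L\epsilon/2)$, and every high block has $a/\beta,\,b=s(1+O(L\epsilon))$.
2. Any two high blocks either differ in at most $\omega$ vertices (they are *near*) or share at most $\omega$ vertices (they are *far*).
3. Any $\omega$ columns outside a high block have, together, more than $D\omega$ neighbors in the block. The same holds for rows.
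4. Any $v\le L\omega$ vertices span at most $C_0v$ edges, where $C_0$ is a large constant.

**Lemma 2.** *With probability $1-O(s^{-2})$, the graph $G(t)$ is good at all admissible times, and $T_k$ and $\tau_x$ are admissible for all levels $k\in\mathbb Z$ and $x$.*

Here the implied constants in the ranges of $t$, $k$ and $x$ are arbitrary but fixed.

**Proof of Lemma 2:** Markov's inequality gives $P(T_k>(1+\epsilon)t_k)\le e^{-c\epsilon sL}$. In the other direction, changing one row changes $M$ by at most one, and the event $M\ge k'$ is certified by $a_{k'}$ rows. Talagrand's inequality [1, Theorem 7.7.1] therefore gives, at any time and for $k<k'$,
$$P(M\le k)\,P(M\ge k')\le\exp\{-(k'-k)^2/(4a_{k'})\}.$$
Apply this at time $t_{k'}$ with $k'=k+\lceil\epsilon s\rceil$. Lemma 1(a) gives $P(M\ge k')\ge e^{-\kappa}/4$. So $P(T_k\le t_{k'})\le4e^{\kappa-c\epsilon^2s}=O(e^{-c\sqrt s})$ when $\gamma$ is small. With (3), this proves the assertion about $T_k$ and the lower bound in property 1.

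Next let $\epsilon\le\rho\le L\epsilon$. We claim that at time $\lambda(1-\rho)$, with probability $1-O(e^{-\epsilon s})$, every block of score at least $s(1-\rho)$ has $a/\beta,\,b=s(1+O(\rho))$.

Write $a=(1+u)a_s$ and $b=ys$, and suppose $1+u\ge y$; the other case is symmetric. Only $u\ge C\rho$, with $C$ large, needs to be excluded. The score condition gives $y\ge1-2\eta u-O(\rho)$, and by passing to a sub-block we may assume $y\le1$. Evaluate $H_1,H_2$ at $(a_s,s)$, where both are of order $sL$. Concavity and $u\le1$ give
$$\Phi\le(1+u)H_1+H_2-(H_1+H_2)(1+u)(1-2\eta u-O(\rho))\le-uH_2+(4\eta u+O(\rho))(H_1+H_2).$$
This is at most $-\rho sL$ when $\eta$ is small. Summing over shapes proves the claim.

The case $\rho=L\epsilon$ completes property 1. The case $\rho=O(\epsilon)$ shows that $\tau_x\le\max(\lambda,T_k)$ for some level $k$. Also $\tau_x\ge T_{\lceil x\rceil}$, so $\tau_x$ is admissible.

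By monotonicity, it suffices to check properties 2 and 3 at time $\lambda(1-L\epsilon)$. All shapes allowed by property 1 have $|\Phi|=O(L^2\epsilon s)$. Trim the high blocks to one common shape by removing $O(L\epsilon s)$ vertices from each. Lemma 1(b), with $z_0=L^2\epsilon$, then gives property 2 with probability $1-O(e^{-\epsilon s})$.

Given a block and $\omega$ outside columns, the number of their neighbors in the block is binomial with mean $(\ell_2+g_2+o(L))\omega$. As $D=o(L)$, it is at most $D\omega$ with probability at most $e^{-(\ell_2+g_2-o(L))\omega}$. There are at most $e^{(\ell_2+\gamma L/2+o(L))\omega}$ choices of columns, and the expected number of blocks with an allowed shape is at most $e^{o(\omega)}$. Rows are treated in the same way, and property 3 follows for small $\gamma$.

Finally, if $v\le L\omega$ then $\lambda v\le e^{-\gamma L/3}$. At time $2\lambda$, property 4 fails for a set of size $v$ with probability at most
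$$(e(m+n)/v)^v(\lambda v)^{C_0v}\le(\lambda v)^{C_0v/2}.$$
For large $C_0$ these bounds sum to $O(s^{-2})$. ■

In a good graph, nearness is an equivalence relation on high blocks. We call its classes *clusters*. Blocks only disappear as time passes, so clusters neither merge nor split.

Multiplying $m$ and $n$ by factors $1+O(1/s)$ preserves the relation $t_s=\lambda(1+O(1/s))$. Lemma 2 and the lemmas below therefore hold for such matrices with the same $s,\psi,\epsilon$ and $\omega$.

### 5.3 Cores

Let $S$ be a high block of a good graph $G$. While some outside column, not yet selected, has at most $D$ neighbors among the remaining rows of $S$, select it and discard those neighbors. By property 3, fewer than $\omega$ columns are selected. Prune the columns of $S$ in the same way.

What remains is the *core* $S^\circ$. Let $W$ be the set of vertices outside $S^\circ$ with no neighbor in $S^\circ$. Then $S\subseteq S^\circ\cup W$ and $|W|\le2(D+1)\omega$. Every vertex outside $S^\circ\cup W$ has more than $D$ neighbors in $S^\circ$.

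For a spanning subgraph $G_0\subseteq G$, call a vertex outside $S^\circ\cup W$ *weak* if it has fewer than $D/2$ neighbors in $S^\circ$ in $G_0$. Let $d(G_0)$ be the number of weak vertices plus the number of edges of $G\setminus G_0$ inside $W$. Thus $d(G)=0$.

**Lemma 3.** *If $S'$ is a block of $G_0$ near $S$, then*
$$|S^\circ\setminus S'|\le\frac{2\beta}\eta\big(\Psi(G)-\psi(S')+d(G_0)\big).$$

**Proof of Lemma 3:** Let $X=S^\circ\setminus S'$. Let $Y$ consist of the vertices of $S'\setminus(S^\circ\cup W)$ that are not weak. Each vertex of $Y$ has at least $D/2$ neighbors in $X$, and $|X|+|Y|\le\omega$. Property 4 gives $|Y|=O(|X|/D)$.

Remove from $S'$ the set $Y$, the weak vertices, and one endpoint of each edge of $G\setminus G_0$ inside $W$. Then add $X$. The result is a block of $G$, so
$$\Psi(G)\ge\psi(S')-|Y|-d(G_0)+(\eta/\beta)|X|.\qquad■$$

Suppose that each cell of a core independently receives an edge with probability $(1+o(1))uh$, where $u=o(s)$. Let $X_u$ be the size of a largest matching among these edges. Match the rows greedily. While $o(s)$ columns have been used, each of the $(1+o(1))\beta s$ rows succeeds with conditional probability $(1+o(1))u/(\beta s)$. Binomial tail bounds give, for fixed $J$,
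$$P(X_u\le u/2)\le e^{-cu},\qquad\text{and}\qquad P(X_u\le J)\le e^{-u+o(L)}\ \text{ if }u=O(L). \tag{5}$$
Any block that avoids the new edges omits at least $X_u$ vertices of the core.

**Lemma 4.** *Let $\tau$ be a stopping time and condition on the past. Suppose that $\tau$ is admissible and $G(\tau)$ is good. Let $\mathcal V$ be a set of shapes with scores at least $\Psi(\tau)-J$, where $J$ is fixed. Let $K(t)$ count the clusters that contain a block with shape in $\mathcal V$ at time $t$. For $0\le u=O(L)$ and small fixed $\zeta>0$:*

*a. $EK(\tau+uh)\le K(\tau)e^{-u+o(L)}$.*

*b. If $\log K(\tau)\ge u+\zeta L$, then $K(\tau+uh)>0$ whp.*

*c. If $\log K(\tau)\ge g_1+\zeta L$, then a new row with independent clocks extends one of these blocks at time $\tau$ with probability at least $e^{-\ell_1+\zeta L-o(L)}$. The same holds for columns, with $g_2$ and $\ell_2$.*

**Proof of Lemma 4:** Choose one block with shape in $\mathcal V$ from each of the $K(\tau)$ clusters. By Lemma 3, every block with shape in $\mathcal V$ omits $O(1)$ vertices of the core of its cluster's chosen block. So (a) follows from (5).

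Each chosen block survives for time $uh$ with probability $e^{-u+o(1)}$. Two of them share at most $\omega^2$ cells, so their joint survival probability is $1+o(1)$ times the product. Chebyshev's inequality gives (b).

A new row extends each chosen block with probability $e^{-\lambda s+o(1)}$. Since $\lambda\omega\to0$, pairs are again independent up to a factor $1+o(1)$. Apply Bonferroni's inequality to $\lceil e^{g_1+\zeta L}\rceil$ of the blocks and use (4). This gives (c). ■

## 6 Proof of Theorem 3

Section 6.1 shows that the times $T_k$ are regularly spaced. Section 6.2 shows that the number of edges accounts for almost all of the fluctuation in $\Psi$. Section 6.3 combines these facts.

### 6.1 Spacing of the Thresholds

**Definition:** For a set $\mathcal V$ of shapes and $i,j\in\mathbb Z$, let $\mathcal V^{ij}=\{(a-i,b-j):(a,b)\in\mathcal V\}$ and $T^{ij}=T(\mathcal V^{ij})$. Call $\mathcal V$ *regular* if, for some level $x$, all its shapes have score at least $x-O(1)$, and $\Psi(T^{ij})\le x+O_P(1)$ for each fixed $i,j$.

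The set $\{\psi\ge x\}$ is regular. For any regular $\mathcal V$, each $T^{ij}$ is admissible whp. Lemma 4 applies at these times to any fixed translate of $\mathcal V$, outside an event whose limiting probability tends to zero as $J$ grows.

**Lemma 5.** *Let $\mathcal V$ be regular.*

*a. For fixed $i,j$, we have $T^{i+1,j}-T^{ij}\le(g_1+o_P(L))h$ and $T^{i,j+1}-T^{ij}\le(g_2+o_P(L))h$.*

*b. Adjoin $O(m/s)$ new rows and $O(n/s)$ new columns; the times $T^{ij}$ still refer to the original matrix. Fix $\zeta>0$ and integers $i,j,i',j'\ge0$. The following holds whp. If, just before $T^{00}$, an original block with shape in $\mathcal V^{i'j'}$ can be extended by $i$ new rows and $j$ new columns, then*
$$T^{i'j'}-T^{00}\ge(ig_1+jg_2-\zeta L)h .$$

**Proof of (a):** Adjoin one row. At most $2\beta s$ rows belong to all of the last surviving blocks with shape in $\mathcal V^{ij}$. By symmetry, the new row increases $T^{ij}$ with probability at most $2\beta s/m=e^{-\ell_1+o(L)}$.

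It does increase $T^{ij}$ if, at that time, it extends a block with shape in $\mathcal V^{i+1,j}$. By Lemma 4(c), such blocks therefore occupy at most $e^{g_1+\zeta L}$ clusters whp. By Lemma 4(a), they all disappear whp within a further time $(g_1+2\zeta L)h$. Columns are treated in the same way.

**Proof of (b):** Let $K(t)$ count the clusters for $\mathcal V^{i'j'}$, and let $K^-$ be its value just before $T^{00}$. We first show that
$$\log K^-\le(T^{i'j'}-T^{00})/h+o_P(L). \tag{6}$$
Put $\tau=T^{-1,0}$. Deleting one row from the block destroyed at time $\tau$ shows that $\tau<T^{00}$. By (a), $T^{i'j'}-\tau\le CLh$ whp. Lemma 4(b) therefore gives
$$\log K(\tau)\le(T^{i'j'}-\tau)/h+o_P(L).$$
Fix $\zeta'>0$. By Lemma 4(a), whp $K(\tau+uh)\le K(\tau)e^{-u+\zeta'L}$ for every multiple $u$ of $\zeta'L$ in $[0,CL]$. Take the last such $u$ with $\tau+uh<T^{00}$. Since $K$ is non-increasing and $\zeta'$ is arbitrary, (6) follows.

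Now condition on the original matrix, and fix one core in each of the $K^-$ clusters. By Lemma 3, a new vertex that extends a block with shape in $\mathcal V^{i'j'}$ has a bounded number of neighbors in the corresponding core. For a given new row this has probability $e^{-\lambda s+o(L)}$. For a given new column it has probability $e^{-\beta\lambda s+o(L)}$.

By (4) and a union bound, the stated extension exists with conditional probability at most $K^-e^{-ig_1-jg_2+o(L)}$. Together with (6), this proves (b). ■

The next two lemmas use the following construction. Let $\theta$ be a large constant, and adjoin $(1+o(1))\theta m/(\beta s)$ rows and $(1+o(1))\theta n/s$ columns. Choose $S^+$ uniformly among the last surviving blocks of the enlarged matrix with shape in $\mathcal V$. This block is present just before $T^{00}$.

The dimensions of $S^+$ are asymptotic to $\beta s$ and $s$ whp, and given its shape, its position is uniform. So its numbers $i$ of new rows and $j$ of new columns are hypergeometric with means $(1+o(1))\theta$. By Chebyshev's inequality,
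$$P(\theta/2\le i,j\le2\theta)\ge1-C/\theta-o(1). \tag{7}$$

**Lemma 6.** *For any level $x$, whp $\tau_x=T(a,b)$ for a random shape satisfying $x\le\psi(a,b)<x+1$ and $a/\beta-b=O_P(1)$.*

**Proof of Lemma 6:** Regard the given matrix as the enlargement of a smaller one, take $\mathcal V=\{\psi\ge x\}$, and let $(a,b)$ be the shape of $S^+$. Then $\tau_x=T(a,b)$. The score is below $x+1$, because otherwise a sub-block of score at least $x$ would outlive $S^+$.

Suppose the event in (7) holds and $a/\beta-b>10\theta$. Put $j'=j+\lceil2\eta i\rceil$. In this region $\psi=(1-\eta)b+\eta a/\beta$, so
$$\psi(a-i,\ b+\lceil2\eta i\rceil)\ge\psi(a,b)\ge x.$$
Thus the part of $S^+$ in the smaller matrix has its shape in $\mathcal V^{0,j'}$. The two parts of Lemma 5 give
$$ig_1+jg_2\le j'g_2+o_P(L),\qquad\text{so}\qquad ig_1\le(2\eta i+1)g_2+o_P(L).$$
Since $g_1\asymp g_2\asymp L$, this fails whp when $\eta$ is small and $\theta$ is large.

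If $b-a/\beta>10\theta$, use $\mathcal V^{i',0}$ with $i'=i+\lceil2\beta\eta j\rceil$ in the same way. Hence $P(|a/\beta-b|>10\theta)\le C/\theta+o(1)$, with $C$ independent of $x$. ■

**Lemma 7.** *For an integer level $k$ and a fixed integer $j$,*
$$T_k-T_{k+j}=\big((k+j)^\sharp-k^\sharp+o_P(1)\big)\Delta,\qquad\tau_k=T_k+(d_k+o_P(1))\Delta,$$
*where $d_k$ is deterministic and bounded.*

**Proof of Lemma 7:** Let $(a,b)$ be a deterministic shape with $a/\beta,\,b=k+O(1)$. Lemma 6 shows that $T(a,b)\ge\tau_{k+J}$ with a limiting probability that tends to one as $J$ grows. The same applies to each fixed translate of $(a,b)$. So $\mathcal V=\{(a,b)\}$ is regular.

Now enlarge the given matrix. By (7) and Lemma 5(b), with probability at least $1-C/\theta-o(1)$ there are $i,j\in[1,2\theta]$ such that
$$T^{ij}-T^{00}\ge(ig_1+jg_2-\zeta L)h.$$
Lemma 5(a) gives $T^{ij}-T^{10}\le((i-1)g_1+jg_2+\zeta L)h$ whp. Subtracting yields $T^{10}-T^{00}\ge(g_1-2\zeta L)h$. The same argument applies to $T^{01}$. As $\theta$ and $\zeta$ are arbitrary, these bounds and Lemma 5(a) give
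$$T(a-1,b)-T(a,b)=(g_1+o_P(L))h,\qquad T(a,b-1)-T(a,b)=(g_2+o_P(L))h. \tag{8}$$
The first assertion follows from (8) and (4), because $w=\beta g_1/(\beta g_1+g_2)$.

By Lemma 6, outside an event of arbitrarily small probability, $\tau_k$ is the maximum of $T(a,b)$ over a deterministic set of boundedly many shapes with $a/\beta,\,b=k+O(1)$. By (8), each $(T(a,b)-T_k)/\Delta$ is within $o_P(1)$ of a bounded deterministic number, and hence so is their maximum. The second assertion follows, with $d_k$ a median of $(\tau_k-T_k)/\Delta$. ■

When many spacings are added, we must also rule out rare long ones.

**Lemma 8.** *For each deterministic admissible $t$, whp $\Psi(t+\Delta)\le\Psi(t)-\eta/\beta$.*

**Proof of Lemma 8:** Let $\mathcal V=\{\psi>\Psi(t)-\eta/\beta\}$. A new row that extends a block with shape in $\mathcal V$ increases $\Psi(t)$. By symmetry this has probability at most $2\beta s/m$. Lemma 4(c) gives $\log K(t)\le g_1+o_P(L)$. Now apply Lemma 4(a) with $u=\Delta/h=\beta g_1+g_2+o(L)$. ■

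### 6.2 Variance Given the Number of 0s

**Lemma 9.** *Let $F$ be either $\Psi$ or an indicator $I\{\Psi\ge x\}$, and put $f(t)=EF(G(t))$. Uniformly for admissible $t$,*
$$E\,\mathrm{Var}\big(F(G(t))\mid N(t)\big)\le C\sqrt L\,h\,|f'(t)|+CL^{-8}(1+\sigma^2).$$

**Proof of Lemma 9:** Write $G=G(t)$. In this proof $q=1-p$ denotes the edge probability of $G$, so $q\sim\lambda$. Expand
$$F=\sum_\Gamma\hat F(\Gamma)\chi_\Gamma,$$
where $\Gamma$ ranges over sets of cells and $\chi_\Gamma$ is the product of their standardized edge indicators. We view $\Gamma$ as a graph without isolated vertices, and call $\hat F(\Gamma)^2$ its *weight*.

Let $R$ be a large constant and $r_0=\sqrt L\,h/\lambda$. Every non-empty $\Gamma$ belongs to at least one of the following classes.

1. $|\Gamma|>1/r_0$.
2. $\Gamma$ has at least $L^{10}$ isolated edges, or a component with between $2$ and $R$ edges.
3. $\Gamma$ is in neither class above, and has a component with more than $R$ edges.
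4. $\Gamma$ is a matching with fewer than $L^{10}$ edges.

We bound the weights of the first three classes, and approximate the fourth by a function of $N(t)$.

Let $\partial_eF(G)=F(G+e)-F(G-e)$, and let $\partial_\Lambda$ be the composition of the $\partial_e$ for $e\in\Lambda$. Let $S(G)$ be the block of largest score, with ties broken by a fixed order. This block is unchanged by adding edges outside it or deleting vertices outside it. We will use the following consequence twice.

> $(*)$ Suppose $\Lambda$ consists of non-edges and $\partial_\Lambda F(G)\ne0$. Then for every $\Lambda_0\subsetneq\Lambda$ there is $I\subseteq\Lambda_0$ such that $S(G+I)$ contains a cell of $\Lambda\setminus\Lambda_0$.

Indeed, otherwise $F(G+I+I')=F(G+I)$ for all $I\subseteq\Lambda_0$ and $I'\subseteq\Lambda\setminus\Lambda_0$, and $\partial_\Lambda F(G)$ would vanish.

**Class 1.** Since $F$ is monotone and $|\partial_eF|\le1$,
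$$\sum_\Gamma|\Gamma|\hat F(\Gamma)^2=pq\sum_eE(\partial_eF)^2\le q|f'(t)|.$$
So this class has weight at most $C\sqrt L\,h|f'(t)|$.

**Class 2.** Fix a connected $\Lambda$ with at most $R$ edges. Let its vertex set $V$ have $v_1$ rows and $v_2$ columns. The graphs having $\Lambda$ as a component have total weight
$$(pq)^{|\Lambda|}\,E\big[E(\partial_\Lambda F\mid G-V)^2\big].$$
Let $G^+$ be a random graph with the same edge probability on $m+v_1$ rows and $n+v_2$ columns. Place copies $\Lambda_1,\Lambda_2$ of $\Lambda$ on disjoint vertex sets $V_1,V_2$. By conditional independence, the expectation above equals
$$E\big[\partial_{\Lambda_1}F(G^+-V_2)\ \partial_{\Lambda_2}F(G^+-V_1)\big].$$
The factors are bounded and do not depend on the cells of $\Lambda_1\cup\Lambda_2$. So this is at most a constant times the probability that those cells are non-edges and both factors are non-zero.

We claim that in any given $G^+$ at most $Cs^{2|V|}$ placements have this property. Locate the vertices of a placement one at a time, and let $U$ be the set already located. Suppose, say, that $V_1\not\subseteq U$. By $(*)$, there is a set $I$ of cells of $\Lambda_1$ inside $U$ such that $S(G^+-V_2+I)$ meets $V_1\setminus U$. The block
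$$S\big(G^+-(V_2\cap U)+I\big)$$
either meets $V_2\setminus U$ or equals $S(G^+-V_2+I)$. In both cases it contains a vertex not yet located. It is determined by the located vertices and boundedly many choices. So each step has $O(s)$ outcomes, which proves the claim.

By symmetry, all placements have the same probability. The expectation is therefore at most $C(s/m)^{2v_1}(s/n)^{2v_2}$. Summing over the copies of $\Lambda$ gives
$$\sum_\Gamma\hat F(\Gamma)^2\,\#\{\text{components of }\Gamma\text{ that are copies of }\Lambda\}\le C\lambda^{|\Lambda|}\Big(\frac{s^2}m\Big)^{v_1}\Big(\frac{s^2}n\Big)^{v_2}. \tag{9}$$
For a single edge the right side is $O(L^2\sigma^2)$. For larger $\Lambda$ it is $O(e^{-cL}\sigma^2)$, because $|\Lambda|\ge v_1+v_2-1$ and $\lambda s^2/\min(m,n)\le e^{-cL}$. Thus class 2 has weight $O(L^{-8}\sigma^2)$.

**Class 3.** For $r_0\le r\le\epsilon$, obtain $G'$ from $G$ by resampling each cell independently with probability $r$. Put $u=r\lambda/h$, so that $\sqrt L\le u=o(s)$. We first show that if $G$ is good and $S$ is a block of $G$ with $\psi(S)\ge\Psi(G)-R$, then
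$$P\big(G'\text{ has a block near }S\text{ with score at least }\Psi(G)-R\ \big|\ G\big)\le2e^{-cu}. \tag{10}$$

Take $G_0=G\cap G'$ in Lemma 3. Given $G$, the variable $d(G_0)$ is a sum of independent indicators. Its mean is at most
$$rC_0|W|+(m+n)2^Dr^{D/2}=o(rs)=o(u),$$
where we used $m+n\le Cse^L$, $r\le e^{-\gamma L}$ and $D\to\infty$. So for any fixed $c'>0$, Chernoff's bound gives $P(d(G_0)\ge c'u\mid G)\le e^{-u}$ for large $n$. By (5), except with probability $e^{-cu}$, every block of $G'$ omits at least $u/2$ vertices of $S^\circ$. For small $c'$, Lemma 3 now gives (10).

Let $\mathcal N(\Gamma)$ count the connected $R$-edge subgraphs of $\Gamma$, and set
$$Q(r)=\sum_\Gamma\hat F(\Gamma)^2\mathcal N(\Gamma)(1-r)^{|\Gamma|-R}=(pq)^R\sum_\Lambda E[\partial_\Lambda F(G)\,\partial_\Lambda F(G')].$$
The last sum is over connected $\Lambda$ with $R$ edges.

By $(*)$, if $\partial_\Lambda F(G)\ne0$, then $\Lambda$ has an ordering $e_1,\dots,e_R$ and there are sets $I_j\subseteq\{e_1,\dots,e_{j-1}\}$ such that $e_j$ lies in $S((G\setminus\Lambda)+I_j)$ for every $j$. The *pattern* of this ordering records the indices in each $I_j$ and which cells share a row or a column. There are boundedly many patterns.

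Bound $|\partial_\Lambda F|$ by $2^R$ times the sum, over orderings and patterns, of the indicators of these events. The form $(A,B)\mapsto E[A(G)B(G')]$ is positive semidefinite, so Cauchy–Schwarz bounds the cross terms by the diagonal ones. The indicators do not depend on the cells of $\Lambda$. At the cost of a constant factor, we may thus require those cells to be non-edges in both graphs. It follows that
$$Q(r)\le C\lambda^R\sum_{\text{patterns}}E\,\#\big\{(e_1,\dots,e_R):\ e_j\text{ lies in }S(G+I_j)\text{ and in }S(G'+I_j)\text{ for all }j\big\}.$$

By exchangeability we may restrict to $\Psi(G')\ge\Psi(G)$, at the cost of a factor two. The graph $G\cap G'$ is distributed as the process at an admissible time. So $G$ and $G\cap G'$ are both good with probability $1-O(s^{-2})$. On that event, each pair $S(G+I_j)$, $S(G'+I_j)$ is near or far.

A sequence has at most $R+1$ vertices. So at most $\omega^{R+1}$ sequences make every pair far. At most $Cs^{R+1}$ sequences satisfy the conditions in $G$ alone, and for each of these (10) bounds the conditional probability of a near pair. Therefore
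$$Q(r)\le C\lambda^R\omega^{R+1}+CsL^R(e^{-cu}+s^{-2}).$$
Since $\lambda\omega\le e^{-\gamma L/3}$, we may choose $R$ so that the first term is $O(se^{-2L})$. By (4), this is $O(e^{-L}\sigma^2)$.

Every $\Gamma$ in class 3 has $\mathcal N(\Gamma)\ge\max\{1,cL^{-10}|\Gamma|\}$. If $|\Gamma|\ge2/\epsilon$, then $\int_{r_0}^\epsilon(1-r)^{|\Gamma|}dr\ge c/|\Gamma|$. Otherwise $(1-\epsilon)^{|\Gamma|}\ge c$. So the weight of class 3 is at most
$$CL^{10}\int_{r_0}^\epsilon Q(r)\,dr+CQ(\epsilon)\le CL^{10}e^{-L}\sigma^2+CL^{R+10}\big(e^{-c\sqrt L}+s^{-1}\big).$$
Here we used $s\,dr=du/(\beta\lambda s)$, and $u\ge\sqrt s$ at $r=\epsilon$. The right side is $O(L^{-8}(1+\sigma^2))$.

**Class 4.** By symmetry, $\hat F$ has a common value $b_j$ on matchings with $j$ edges. The function
$$F_0=\sum_{0\le j<L^{10}}b_j\sum_{|\Gamma|=j}\chi_\Gamma$$
is symmetric in all cells, so it depends only on $N(t)$. For these $j$, the proportion of $j$-edge graphs that are not matchings is $O(L^{20}/\min(m,n))$. By (9), the non-empty matchings have total weight $O(L^2\sigma^2)$.

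Hence $E(F-F_0)^2$ is at most twice the weight of classes 1–3, plus $O(e^{-cL}\sigma^2)$. Since $E\,\mathrm{Var}(F\mid N(t))\le E(F-F_0)^2$, the lemma follows. ■

### 6.3 Completion of the Proof

Let $t[j]$ be the arrival time of the $j$th edge. The order of arrival is independent of these times. Note that $mn\Delta\to\infty$ and $\sigma=o(\epsilon s)$.

Chebyshev's inequality and monotonicity give
$$N(t)-N(\lambda)=mn(t-\lambda)+o_P(mn(1+\sigma)\Delta),$$
uniformly for $|t-\lambda|\le C(1+\sigma)\Delta$. Also $\xi=(mnq-N(\lambda))/\sqrt{mnpq}$. By (4), for deterministic $j=mnq+O(mn(1+\sigma)\Delta)$,
$$\frac{t[j]-\lambda}\Delta=\frac{j-mnq}{mn\Delta}+\sigma\xi+o_P(1+\sigma). \tag{11}$$

**Lemma 10.** *There are an integer level $k_*$, a deterministic $\mu_n=k_*+O(1+\sigma)$, and a random time $t_*$ with*
$$(t_*-\lambda)/\Delta=\mu_n-k_*+\sigma\xi+o_P(1+\sigma),$$
*such that $t_*=\tau_{k_*}$ when $\sigma\le L$, and $\Psi(t_*)=k_*+o_P(\sigma)$ when $\sigma>L$.*

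**Proof of Lemma 10:** Suppose $\sigma>L$, and apply Lemma 9 to $F=\Psi$ at time $\lambda$. Only an edge inside $S(G)$ can lower $\Psi$, so $h|f'|=O(1)$. Thus $E\,\mathrm{Var}(\Psi\mid N(\lambda))=o(\sigma^2)$.

Choose $j_*$ within two standard deviations of $EN(\lambda)$ at which the conditional variance is $o(\sigma^2)$. Let $k_*$ be the integer part of the conditional mean there, and put $t_*=t[j_*]$. Lemma 2 and (3) show that $k_*$ is a level, and (11) finishes this case.

Suppose $\sigma\le L$. Let $k_*$ be the largest integer with $P(\Psi(\lambda)\ge k_*)\ge1/2$; it is a level. Let $j_*$ be a median of $\nu=N(\tau_{k_*})$. Let $\bar t$ solve $EN(\bar t)=j_*$; this time is admissible.

Integrate Lemma 9, with $F=I\{\Psi\ge k_*\}$, over $|t-\bar t|\le L^2\Delta$. Given $N(t)=j$, the variance of $F$ is $P(\nu>j)P(\nu\le j)$. If $|j-j_*|\le mn\Delta$, then $t[j]=\bar t+O_P((1+\sigma)\Delta)$. So the expected time in this window during which $N(t)=j$ is $(1+o(1))/(mn)$. Since $\int|f'|\le1$ and $h\asymp\Delta/L$,
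$$\sum_{|j-j_*|\le mn\Delta}P(\nu>j)P(\nu\le j)\le Cmn\big(\sqrt L\,h+L^{-4}\Delta\big)=o(mn\Delta).$$
As $j_*$ is a median, this gives $\nu=j_*+o_P(mn\Delta)$. Consequently
$$\tau_{k_*}=t[j_*]+o_P(\Delta)=\bar t+O_P((1+\sigma)\Delta).$$

The events $\tau_{k_*}>\lambda$ and $\tau_{k_*+1}\le\lambda$ each have probability at least $1/2$. Also $\tau_{k_*}-\tau_{k_*+1}=O_P(\Delta)$ by Lemma 7. It follows that $\bar t=\lambda+O((1+\sigma)\Delta)$, so (11) applies to $j_*$. ■

**Proof of Theorem 3:** Formula (2) says that an approximation error, minimized over $\mu_n$, tends to zero. We may therefore pass to a subsequence on which $\sigma$ is bounded or tends to infinity.

**Case 1: $\sigma$ is bounded.** By Lemmas 7 and 10, after a bounded deterministic change of $\mu_n$,
$$(T_k-\lambda)/\Delta=\mu_n+\sigma\xi-k^\sharp+o_P(1)$$
for every $k=k_*+O(1)$. Since $M\ge k$ exactly when $T_k>\lambda$, and $\xi$ is tight, (2) follows.

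**Case 2: $\sigma\to\infty$.** In both alternatives of Lemma 10, $\Psi(t_*)=k_*+o_P(\sigma)$. Lemmas 7 and 8 hold for all sequences of levels and admissible times, and hence uniformly. So we can choose integers $J\to\infty$ with $J=o(\sigma)$, growing so slowly that
$$\tau_k-\tau_{k+J}=(1+o_P(1))J\Delta,\qquad P\big(\Psi(t+C_1J\Delta)>\Psi(t)-J\big)\to0. \tag{12}$$
Here $C_1=\lceil\beta/\eta\rceil$, and both statements are uniform for $|k-k_*|\le\epsilon s$ and $|t-\lambda|\le\epsilon\lambda$. Call $t$ *stalled* if the event in the second statement occurs.

Fix $B$, and work on the event $|t_*-\lambda|\le B\sigma\Delta$, whose probability is close to one for large $B$. Consider the intervals
$$[\tau_{k_*+(r+1)J},\ \tau_{k_*+rJ}),\qquad|r|\le2B\sigma/J.$$
By (12) and Markov's inequality, all but $o_P(\sigma/J)$ of them have length $(1+o(1))J\Delta$. In any of the intervals, every point farther than $C_1J\Delta$ from the right endpoint is stalled. The stalled times within $B\sigma\Delta$ of $\lambda$ have expected measure $o(\sigma\Delta)$. So the exceptional intervals cover a length $o_P(\sigma\Delta)$ of that window.

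Counting the intervals between $t_*$ and $\lambda$, and then letting $B$ grow, gives
$$\Psi(\lambda)=k_*+(t_*-\lambda)/\Delta+o_P(\sigma)=\mu_n+\sigma\xi+o_P(\sigma).$$

Now $M\le\Psi(\lambda)$ whp. For fixed real $y$ and $k=\lfloor k_*+y\sigma\rfloor$, Lemma 7 and (12) give $T_k\ge\tau_{k+J}$ whp. On that event, $\Psi(\lambda)\ge k+J$ implies $M\ge k$. Applying this on a fine finite grid of values $y$ shows that $M=\Psi(\lambda)+o_P(\sigma)$. This proves (2).

Finally, along any subsequence on which $\sigma$ is bounded away from zero, $q\to0$ and $mnq\to\infty$, so $\xi$ is asymptotically normal. Thus (2) gives the stated limit laws, and shows that $M$ is two-point concentrated exactly when $\sigma\to0$. Under (1), $L\asymp\log n$ whenever $mnq^3\to\infty$. So $\sigma\to0$ is equivalent to $mnq^3/\log^2n\to\infty$. ■

## 7 Proof of Theorem 2

**Proof of Theorem 2:** We may pass to subsequences. If $nq\to\infty$, the result follows from Theorem 3. If $n^2q\to0$, then whp there are no 0s, and $M(Z_n)=n$. It remains to disprove two-point concentration when $nq=O(1)$ and $n^2q$ is bounded away from zero.

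If $n^2q$ has a finite positive limit, the edges form a matching of size $0$, $2$ or $4$, each with probability bounded away from zero. The corresponding values of $M(Z_n)$ are $n$, $n-1$ and $n-2$.

Suppose that $n^2q\to\infty$, and let $N$ be the number of edges. The expected number of isolated edges is $n^2qp^{2n-2}$, a fraction of $EN$ that is bounded away from zero. Since $N/EN\to1$ in mean, there is $c_1>0$ such that, with probability at least $c_1$, both $N\ge EN/2$ and at least $c_1N$ edges are isolated.

On this event, a largest square block omits an endpoint of each isolated edge. So it omits at least $c_1N/2$ rows and as many columns. Put $d=\lceil4/c_1\rceil$. At most $c_1N/4$ vertices on each side have degree above $d$. Hence at least two omitted rows and two omitted columns have degree at most $d$.

Delete $4d+4$ edges chosen uniformly at random. With probability bounded away from zero, all of them are isolated. Their endpoints then supply at least $2d+2$ vertices on one side, say columns, that can be added to the block. Add these columns. Then add two omitted rows of degree at most $d$, and remove the neighbors of those rows. The result contains a square block whose side is larger by two.

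The total variation distance between $N$ and $N-4d-4$ tends to zero. Given their numbers of edges, the graphs before and after the deletion are uniform, so their laws are also at distance $o(1)$. If $M(Z_n)$ were two-point concentrated, the two largest square blocks would therefore differ in side by at most one whp. This is a contradiction. ■
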